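# A short proof of the sufficient condition for sample-based detectability of continuous-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krauss, Lopez and Müller showed that an incrementally integral input/output-to-state stable (i-iIOSS) system with Lipschitz dynamics is sample-based i-iIOSS if its output integral is bounded by the disturbances and the output samples. The sampling times must have bounded gaps and tend to infinity. We give a short proof of this theorem, with the same hypotheses and the same discount rate. The proof uses Grönwall's inequality, one exchange of integrals and one elementary inequality for increasing functions. We also give a direct proof of their error bound for sample-based moving horizon estimation, under their exponential detectability and horizon conditions.

## 1. Introduction

Many processes can be measured only at isolated and irregularly spaced times, as when concentrations are determined from blood samples. A state estimator for such a process needs a detectability property that refers to these times alone.

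For continuously available outputs, the standard property is incremental input/output-to-state stability [2]. Its time-discounted forms underlie the stability theory of moving horizon estimation (MHE) in discrete time (DT) [4] and in continuous time (CT) [5], where the integral variant i-iIOSS of [3] is used. Sample-based detectability and MHE were developed for DT systems in [6] and [7], and for CT systems by Krauss, Lopez and Müller in [1].

The main result of [1], its Theorem 5, is a sufficient condition for an i-iIOSS system to be sample-based i-iIOSS. The results on linear systems in [1] are derived from it. The only proof known to us is the original one, which has to overcome two obstacles.

- The condition is undiscounted, whereas the conclusion is discounted. In [1], the waiting time $t^*$ in the condition is enlarged, the time axis is cut into blocks aligned with the samples, and the overlaps of the block estimates are counted.
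- The disturbance on $[0,t^*]$ enters through an integral inside a nonlinear function. In [1], this function is bounded by a concave function composed with a convex one, using a lemma from [8], and Jensen's inequality is applied. Times $t<t^*$ receive a separate estimate.

Our contribution is a proof that needs none of these constructions (Section 3). We obtain the discount by averaging the condition over its starting time. We handle the nonlinear function $\alpha_x$ by two applications of the inequality $p\,\alpha_x(q)\le p\,\alpha_x(p)+q\,\alpha_x(q)$. Both tools are classical. The averaging is the argument behind Hardy's lemma on monotone weights [9, Ch. 2], and the inequality is a weak form of Young's inequality that is common in input-to-state stability theory. Restarting the system at sampling times and using Grönwall's inequality on $[0,t^*]$ are taken from [1].

We also prove the MHE stability theorem [1, Theorem 9], with its original constants (Section 4). There we follow the established argument of [4,5,7,1], and the saving is smaller: no equivalence with a varying-horizon estimator is needed. No result of [1] is used in either proof.

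*Notation:* The Euclidean norm is $|x|$, and $|x|_P^2=x^\top Px$ for a positive definite matrix $P\succ0$. The largest generalized eigenvalue $\lambda_{\max}(P,Q)$ is the least $\lambda$ with $|x|_P^2\le\lambda|x|_Q^2$ for all $x$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

## 2. Preliminaries and setup

As in [1], the system is

$$
\dot x(t)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t),u(t),v(t)), \tag{1}
$$

with $f$ and $h$ continuous. The input $u$, the disturbance $w$ and the noise $v$ are measurable and locally essentially bounded, with values in $\mathcal U$, $\mathcal W\ni0$ and $\mathcal V\ni0$. For every initial state $\chi\in\mathcal X\subseteq\mathbb R^n$ and all such signals, the solution is assumed to be unique, to exist for all $t\ge0$ and to remain in $\mathcal X$.

A *pair* means two trajectories of (1) with the same input $u$ and arbitrary initial states, disturbances and noises. Their differences are written $\Delta\chi,\Delta x,\Delta w,\Delta v,\Delta y$. By time invariance, a pair restarted at a later time is again a pair.

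**Definition 1 (i-iIOSS [3,1]).** System (1) is i-iIOSS if there are $\alpha,\alpha_x,\gamma_1,\gamma_2,\gamma_3\in\mathcal K_\infty$ and $\eta>0$ such that every pair satisfies, for all $t\ge0$,

$$
\alpha(|\Delta x(t)|)\le e^{-\eta t}\alpha_x(|\Delta\chi|)+\int_0^te^{-\eta(t-\tau)}\big(\gamma_1(|\Delta w(\tau)|)+g(\tau)\big)\,d\tau, \tag{2}
$$

where $g(\tau):=\gamma_2(|\Delta y(\tau)|)+\gamma_3(|\Delta v(\tau)|)$.

## 3. Sample-based i-iIOSS

We first recall the sampling model, the detectability notion and the regularity assumption of [1].

**Definition 2 (Sampling set [6,1]).** Let $d_1,d_2,\ldots\ge0$ satisfy $d_{\max}:=\sup_i d_i<\infty$ and $\sum_i d_i=\infty$. The sampling set $K$ is the family of the sets

$$
K_i=\{d_i,\ d_i+d_{i+1},\ d_i+d_{i+1}+d_{i+2},\ \ldots\},\qquad i\ge1 .
$$

The requirement $\sum_i d_i=\infty$ says that sampling never stops. It is implicit in [1], whose proof selects samples at arbitrarily late times, and it cannot be dropped (Remark 7). The definition has two immediate consequences.

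**(S1)** For every $b\ge0$, both $(b-d_{\max},b]$ and $[b,b+d_{\max})$ contain a point of $K_i\cup\{0\}$.

**(S2)** For every $s\in K_i\cup\{0\}$ there is an $l$ with $s+K_l\subseteq K_i$. Indeed, if $s=d_i+\dots+d_{i+j-1}$ with $j\ge0$, take $l=i+j$.

**Definition 3 (Sample-based i-iIOSS [1]).** System (1) is sample-based i-iIOSS with respect to $K$ if there are $\bar\alpha,\bar\alpha_x,\bar\gamma_1,\bar\gamma_2,\bar\gamma_3\in\mathcal K_\infty$ and $\bar\eta>0$ such that every pair satisfies, for all $t\ge0$ and $K_i\in K$,

$$
\begin{aligned}
\bar\alpha(|\Delta x(t)|)\le{}& e^{-\bar\eta t}\bar\alpha_x(|\Delta\chi|)+\int_0^te^{-\bar\eta(t-\tau)}\bar\gamma_1(|\Delta w(\tau)|)\,d\tau\\
&+\sum_{\tau\in[0,t]\cap K_i}e^{-\bar\eta(t-\tau)}\big(\bar\gamma_2(|\Delta y(\tau)|)+\bar\gamma_3(|\Delta v(\tau)|)\big).
\end{aligned}\tag{3}
$$

**Assumption 4.** There are $L>0$ and $\rho\in\mathcal K_\infty$ such that, for all $x_1,x_2\in\mathcal X$, $u\in\mathcal U$ and $w_1,w_2\in\mathcal W$,

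$$
|f(x_1,u,w_1)-f(x_2,u,w_2)|\le L\big(|x_1-x_2|+\rho(|w_1-w_2|)\big).
$$

**Theorem 5 (Sufficient condition [1, Theorem 5]).** *Let system (1) be i-iIOSS and satisfy Assumption 4, and let $K$ be as in Definition 2. Suppose there are $t^*\in[0,\infty)$ and $\alpha_w,\alpha_y,\alpha_v\in\mathcal K_\infty$ such that every pair satisfies, for all $t\ge t^*$ and $K_i\in K$,*

$$
\int_{t^*}^tg(\tau)\,d\tau\le\int_0^t\alpha_w(|\Delta w(\tau)|)\,d\tau+\sum_{\tau\in[0,t]\cap K_i}\big(\alpha_y(|\Delta y(\tau)|)+\alpha_v(|\Delta v(\tau)|)\big). \tag{4}
$$

*Then the system is sample-based i-iIOSS with respect to $K$, with $\bar\eta=\eta$.*

**Proof.** Fix a pair, a set $K_i$ and a time $t\ge0$. Put

$$
T=\min\{t,t^*\},\qquad H=t^*+d_{\max},\qquad \psi(s)=s\,\alpha_x(s).
$$

For all $p,q\ge0$,

$$
p\,\alpha_x(q)\le\psi(\max\{p,q\})\le\psi(p)+\psi(q). \tag{5}
$$

*Step 1: averaging produces the discount.* Let $\mu$ be the finite measure, supported on $[0,t]$, that has density $\alpha_w(|\Delta w|)$ together with a point mass $\alpha_y(|\Delta y(\tau)|)+\alpha_v(|\Delta v(\tau)|)$ at each $\tau\in[0,t]\cap K_i$. We claim that

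$$
\int_T^te^{\eta\tau}g(\tau)\,d\tau\le e^{\eta H}\int e^{\eta\tau}\,d\mu(\tau). \tag{6}
$$

The left side vanishes unless $t>t^*$, so assume this. Given a real number $a\le t$, let $s$ be the last point of $K_i\cup\{0\}$ not exceeding $\max\{a-t^*,0\}$. By (S1), $s\ge a-H$. Applying (4) to the pair restarted at $s$, with $K_l$ from (S2), gives

$$
\int_{\max\{a,t^*\}}^tg(\tau)\,d\tau\le\int_{s+t^*}^tg(\tau)\,d\tau\le\mu([s,t])\le\mu([a-H,t]).
$$

Multiply by $\eta e^{\eta a}$, integrate over $a\in(-\infty,t]$, and exchange the integrals by Tonelli's theorem. On the left, a time $\tau\in[t^*,t]$ is counted exactly when $a\le\tau$, so it receives the weight $e^{\eta\tau}$. On the right, $\tau$ is counted only when $a\le\tau+H$, so its weight is at most $e^{\eta(\tau+H)}$. This proves (6).

*Step 2: the initial interval.* Let $r=|\Delta x(T)|$ and $c=(t^*+2)e^{Lt^*}$. Assumption 4 and Grönwall's inequality give

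$$
(t^*+2)\,r\le c|\Delta\chi|+\int_0^TcL\rho(|\Delta w(\tau)|)\,d\tau .
$$

Multiply by $\alpha_x(r)$ and apply (5), with $q=r$, to the first term and to the integrand. The left side becomes $(t^*+2)\psi(r)$, while the copies of $\psi(r)$ on the right add up to $(1+T)\psi(r)$. Since $T\le t^*$, subtracting them leaves

$$
\psi(r)\le\psi(c|\Delta\chi|)+\int_0^T\psi\big(cL\rho(|\Delta w(\tau)|)\big)\,d\tau. \tag{7}
$$

*Step 3: combining the bounds.* Let $\sigma(s)=\alpha_x^{-1}(\alpha(s)/2)$ and $z=\sigma(|\Delta x(t)|)$. Inequality (2), for the pair restarted at $T$, reads

$$
2\alpha_x(z)\le\theta\,\alpha_x(r)+B, \tag{8}
$$

where

$$
\theta=e^{-\eta(t-T)}\le1,\qquad B=\int_T^te^{-\eta(t-\tau)}\big(\gamma_1(|\Delta w(\tau)|)+g(\tau)\big)\,d\tau .
$$

Multiplying (8) by $z$ and applying (5) gives $2\psi(z)\le\psi(z)+\theta\psi(r)+zB$. Hence

$$
\frac{\psi(z)}{1+z}\le\theta\,\psi(r)+B .
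$$

Now bound $\psi(r)$ by (7) and the $g$-term of $B$ by (6). Since $\theta\le e^{\eta t^*}e^{-\eta(t-\tau)}$ for all $\tau\ge0$, we obtain (3) with $\bar\eta=\eta$ and

$$
\begin{gathered}
\bar\alpha(s)=\frac{\alpha(s)}2\cdot\frac{\sigma(s)}{1+\sigma(s)},\qquad \bar\alpha_x(s)=e^{\eta t^*}\psi(cs),\\
\bar\gamma_1(s)=\gamma_1(s)+e^{\eta H}\alpha_w(s)+e^{\eta t^*}\psi(cL\rho(s)),\qquad
\bar\gamma_2=e^{\eta H}\alpha_y,\qquad \bar\gamma_3=e^{\eta H}\alpha_v .
\end{gathered}
$$

These functions belong to $\mathcal K_\infty$ and do not depend on the pair, on $i$ or on $t$. $\square$

The exponential variant, which [1] uses for linear systems, does not even need (5). Suppose that $\rho$ is linear and that all comparison functions in (2) and (4) are multiples of $s^\ell$ for one $\ell\ge1$. The Grönwall bound in Step 2 and Hölder's inequality give $r^\ell\le C\big(|\Delta\chi|^\ell+\int_0^T|\Delta w|^\ell\,d\tau\big)$ for a constant $C$. Inserting this and (6) into (8) yields (3) with all functions multiples of $s^\ell$.

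The next two remarks concern the hypotheses and are not needed for the proof.

**Remark 6 (Measurement noise).** If (4) is required for all pairs, as in [1], it forces $\mathcal V=\{0\}$. To see this, take equal initial states and disturbances, let $v_2=0$, and let $v_1$ be zero on $K_i$ and a nonzero constant elsewhere. For $t>t^*$, the right side of (4) is zero and the left side is positive.

The proof does not exploit this. It uses (4) only for the given pair and its restarts, and so it also covers noisy outputs, as follows. Assume (4) only for pairs with $v_1=v_2$, and assume that

$$
|h(x,u,v_1)-h(x,u,v_2)|\le\omega(|v_1-v_2|)
$$

for some $\omega\in\mathcal K_\infty$, as is the case for additive noise. In an arbitrary pair, replace $v_2$ by $v_1$. The states are unchanged, and the new output difference has norm at most $|\Delta y|+\omega(|\Delta v|)$. Applying the proof to the new pair gives (3) for the original one, with output gain $\bar\gamma_2(2s)$ and noise gain $\bar\gamma_2(2\omega(s))$.

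**Remark 7 (Sampling must not stop).** Theorem 5 would be false if $\sum_i d_i<\infty$ were allowed. Take $d_i=2^{-i}$, $\mathcal W=[0,1]$, $\mathcal V=\{0\}$ and

$$
x=(p,q)\in[0,1]^2,\qquad \dot p=0,\qquad \dot q=p\,(w-q),\qquad y=x .
$$

Here $|\Delta\dot x|\le2|\Delta x|+|\Delta w|=-|\Delta x|+3|\Delta y|+|\Delta w|$. So Assumption 4 holds, and (2) holds with $\eta=1$ and $\gamma_2(s)=3s$.

Condition (4) holds with $t^*=1$, $\alpha_w(s)=3s$ and $\alpha_y(s)=\alpha_v(s)=s$. Indeed, $K_i$ accumulates at $2^{1-i}\le1$. If $\Delta x\ne0$ at that time, the sum in (4) is infinite. Otherwise $\Delta p=0$, and from that time on $\Delta q$ is the convolution of $\Delta w$ with the kernel $pe^{-p\tau}$, whose integral is at most one.

Now start both trajectories at $(1/k,0)$, with $w_2=0$ and $w_1$ the indicator function of $[1,1+k]$. All samples agree, and $|\Delta x(1+2k)|=e^{-1}-e^{-2}$ for every $k\ge1$. The right side of (3) at this time is at most $\bar\gamma_1(1)e^{-\bar\eta k}/\bar\eta$, which tends to zero. Thus (3) fails.

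## 4. Sample-based MHE

### 4.1 Setup

We describe the estimator of [1] in absolute time. Let $K_s\in K$ be the set of measurement times, $(x,w,v,y)$ the true trajectory, and $\hat\chi\in\mathcal X$ the initial guess. The estimate is denoted by $\hat x$. The prior is $\bar x(0)=\hat\chi$ and $\bar x(a)=\hat x(a)$ for $a>0$.

At a time $b\in K_s$, put $a=\max\{0,b-M\}$, where $M>0$ is the horizon. Among all trajectories $(\tilde x,\tilde w,\tilde v,\tilde y)$ of (1) on $[a,b]$ with the applied input $u$, the estimator minimizes

$$
\begin{aligned}
J_b={}&2e^{-\eta(b-a)}|\tilde x(a)-\bar x(a)|_{P_2}^2+2\int_a^be^{-\eta(b-\tau)}|\tilde w(\tau)|_{Q_w}^2\,d\tau\\
&+\sum_{\tau\in[a,b]\cap K_s}e^{-\eta(b-\tau)}\big(2|\tilde v(\tau)|_{Q_v}^2+|\tilde y(\tau)-y(\tau)|_R^2\big).
\end{aligned}
$$

As in [1], a minimizer is taken to exist, and its terminal state is $\hat x(b)$. Between measurements, $\hat x$ follows (1) with zero disturbance. Before the first measurement it does so starting from $\hat\chi$. We write $\hat e=x-\hat x$ and $\bar e=x-\bar x$.

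### 4.2 Robust stability analysis

The weights in $J_b$ are those of the following quadratic form of Definition 3.

**Assumption 8 (Sample-based exponential i-iIOSS [1]).** There are $P_1,P_2,Q_w,Q_v,R\succ0$ and $\eta>0$ such that every pair satisfies, for all $t\ge0$ and $K_i\in K$,

$$
|\Delta x(t)|_{P_1}^2\le D_{K_i}(0,t), \tag{9}
$$

where

$$
\begin{aligned}
D_{K_i}(a,t):={}&e^{-\eta(t-a)}|\Delta x(a)|_{P_2}^2+\int_a^te^{-\eta(t-\tau)}|\Delta w(\tau)|_{Q_w}^2\,d\tau\\
&+\sum_{\tau\in[a,t]\cap K_i}e^{-\eta(t-\tau)}\big(|\Delta y(\tau)|_R^2+|\Delta v(\tau)|_{Q_v}^2\big).
\end{aligned}
$$

**Theorem 9 (Robust global exponential stability [1, Theorem 9]).** *Let Assumption 8 hold for $K$ as in Definition 2, let $K_s\in K$, and put $\lambda=\lambda_{\max}(P_2,P_1)$. If $M\ge d_{\max}$ and $4\lambda^2e^{-\eta M}<1$, then there is $\tilde\eta>0$ such that, for all $t\ge0$,*

$$
\begin{aligned}
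|\hat e(t)|_{P_1}^2\le4\lambda\Big(&e^{-\tilde\eta t}|\chi-\hat\chi|_{P_2}^2+\int_0^te^{-\tilde\eta(t-\tau)}|w(\tau)|_{Q_w}^2\,d\tau\\
&+2\sum_{\tau\in[0,t]\cap K_s}e^{-\tilde\eta(t-\tau)}|v(\tau)|_{Q_v}^2\Big).
\end{aligned}\tag{10}
$$

**Proof.** If $\mathcal X$ is a single point, the error is zero. Otherwise, (9) at $t=0$, for an index with $d_i>0$, shows that $\lambda\ge1$.

*Step 1: arbitrary starting times.* Every pair satisfies

$$
|\Delta x(t)|_{P_1}^2\le\lambda D_{K_s}(a,t),\qquad 0\le a\le t. \tag{11}
$$

To see this, let $s$ be the first point of $K_s\cup\{0\}$ with $s\ge a$. By (S1), $s-a<d_{\max}$, so some $K_j$ has no point in $[0,s-a]$. Apply (9) with this $K_j$ on $[a,\min\{s,t\}]$, where the sum is empty. If $t\le s$, this gives (11). Otherwise apply (9) again on $[s,t]$, using (S2), and join the two bounds by $|\Delta x(s)|_{P_2}^2\le\lambda|\Delta x(s)|_{P_1}^2$.

*Step 2: one window.* For $\kappa>0$, write

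$$
N_\kappa(a,t)=\int_a^te^{-\kappa(t-\tau)}|w(\tau)|_{Q_w}^2\,d\tau+\sum_{\tau\in[a,t]\cap K_s}e^{-\kappa(t-\tau)}|v(\tau)|_{Q_v}^2 .
$$

Let $b$ be the last measurement time in $[0,t]$, and let $a=a(t)=\max\{0,b-M\}$. Continue the minimizer of $J_b$ beyond $b$ with zero disturbance and noise, so that its state at $t$ is $\hat x(t)$, and pair it with the true trajectory.

Apply $|p-q|_P^2\le2|p|_P^2+2|q|_P^2$ to $\Delta w$, to $\Delta v$ and to $\Delta x(a)=\bar e(a)-(\tilde x(a)-\bar x(a))$. Since $(b,t]$ contains no measurement,

$$
D_{K_s}(a,t)\le e^{-\eta(t-b)}\min J_b+2E,\qquad E:=e^{-\eta(t-a)}|\bar e(a)|_{P_2}^2+N_\eta(a,t).
$$

The true trajectory is feasible, so $e^{-\eta(t-b)}\min J_b\le2E$. With (11) we obtain

$$
|\hat e(t)|_{P_1}^2\le4\lambda\big(e^{-\eta(t-a)}|\bar e(a)|_{P_2}^2+N_\eta(a,t)\big). \tag{12}
$$

If $[0,t]$ contains no measurement, (12) holds with $a(t)=0$ directly by (9).

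*Step 3: iteration.* Put $\tilde\eta=\eta-M^{-1}\ln(4\lambda^2)\in(0,\eta)$. If $a>0$, then $t-a\ge M$, so $4\lambda^2e^{-\eta(t-a)}\le e^{-\tilde\eta(t-a)}$. In this case (12) gives

$$
|\hat e(t)|_{P_1}^2\le e^{-\tilde\eta(t-a)}|\hat e(a)|_{P_1}^2+4\lambda N_{\tilde\eta}(a,t).
$$

Apply this at $t,\ a(t),\ a(a(t)),\ldots$. After finitely many steps the window starts at zero, and there we use (12) with $\eta$ lowered to $\tilde\eta$. The windows cover $[0,t]$ and meet only at endpoints. Hence the integrals add up to the one in (10), and each measurement is counted at most twice. This proves (10). $\square$

## 5. Conclusion

The sufficient condition of [1] for sample-based i-iIOSS follows from one averaging step, Grönwall's inequality and two uses of inequality (5). The argument needs no partition of the time axis and no concave–convex factorization, and it gives all gains explicitly in terms of the data. Under the assumptions of [1], the error bound for sample-based MHE follows by comparing the true trajectory directly with the continuation of the last minimizer.

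## References

[1] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based detectability and moving horizon state estimation of continuous-time systems," arXiv preprint, March 2026.

[2] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems & Control Letters*, vol. 29, pp. 279–290, 1997.

[3] J. D. Schiller and M. A. Müller, "On an integral variant of incremental input/output-to-state stability and its use as a notion of nonlinear detectability," *IEEE Control Systems Letters*, vol. 7, 2023. arXiv:2305.05442.

[4] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Transactions on Automatic Control*, vol. 68, pp. 7466–7481, 2023.

[5] J. D. Schiller and M. A. Müller, "Robust stability of moving horizon estimation for continuous-time systems," *at – Automatisierungstechnik*, 2024. arXiv:2305.06614.

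[6] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based nonlinear detectability for discrete-time systems," *IEEE Transactions on Automatic Control*, 2025.

[7] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based moving horizon estimation," preprint, 2025.

[8] C. M. Kellett, "A compendium of comparison function results," *Mathematics of Control, Signals, and Systems*, vol. 26, pp. 339–374, 2014.

[9] C. Bennett and R. Sharpley, *Interpolation of Operators*. Academic Press, 1988.
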